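# Limiting Misinformation with a Less Effective Campaign: A Tight Guarantee for the Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the *eventual influence limitation* problem of Budak, Agrawal and El Abbadi, in which $k$ seeds start a "good" campaign in order to save as many users as possible from a "bad" one. The greedy algorithm is known to achieve ratio $1-1/e$ when the good campaign always succeeds, or when both campaigns have the same edge probabilities. We extend this theorem to arbitrary probabilities. Give each edge the ratio of its good probability to its bad probability, capped at 1, and let $\rho$ be the smallest product of these ratios along a path. We prove that the objective has submodularity ratio at least $\rho$. With $\beta k$ seeds, the greedy algorithm therefore saves a $1-e^{-\rho\beta}$ fraction of what the best $k$ seeds save, up to an arbitrarily small additive sampling error. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this fraction is optimal for every fixed rational $\rho\in(0,1]$ and $\beta>0$. The parameter $\rho$ can decay exponentially with path length, and we show that this loss is unavoidable even when all edges have the same fixed good probability $q>0$ and bad probability $p>q$. In that setting, under the same assumption, the best ratio on acyclic networks of large constant depth $D$ is $(q/p)^D$ up to a factor $O(D)$, and on general $n$-node networks ratio $n^{-1+\epsilon}$ is unattainable.

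**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Theory

**Keywords:** social networks, misinformation, competing campaigns, weak submodularity, hardness of approximation

## 1. INTRODUCTION

A false story in a social network can be answered by persuading a few users to spread a correction. The correction then travels over the same links as the story, but there is no reason to expect it to travel as well. In a large study of Twitter, false news was shared more readily than true news and reached more people [19]. A method for choosing the first users of a correction should therefore come with a guarantee that survives when the correction is the less attractive message.

Budak, Agrawal and El Abbadi [3] formalized this task as the *eventual influence limitation problem (EIL)*. Each edge has a success probability $p_C$ for the bad campaign $C$ and a success probability $p_L$ for the limiting campaign $L$. Their main theorem says that the expected number of saved users is submodular under the *high-effectiveness property*, that is, when $p_L=1$ on every edge. They prove the same for $p_L=p_C$. In both cases the greedy algorithm has ratio $1-1/e$. For other probabilities they show that submodularity can fail, and they turn to heuristics.

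In this work we replace high effectiveness by a number $\rho\in[0,1]$ that is defined for every instance. It is the minimum, over all paths, of the product of $\min\{1,p_L/p_C\}$ along the path. Both cases of [3] have $\rho=1$. We prove that the submodularity ratio of EIL is at least $\rho$ (Theorem 4.2). The greedy algorithm with $\ell$ seeds consequently obtains a $1-e^{-\rho\ell/k}$ fraction of the optimum for $k$ seeds (Theorem 4.3). The sampling error is additive in general, and relative when $L$ starts without delay. For example, if $p_L\ge0.9\,p_C$ everywhere and no path has more than three edges with $p_L<p_C$, the ratio with $k$ seeds exceeds $0.51$. When $\rho>0$, a budget of $O((k/\rho)\log n)$ brings the expected number of misinformed users within 1 of the minimum for $k$ seeds.

We also show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time algorithm improves on $1-e^{-\rho\ell/k}$ by a constant, for any fixed rational $\rho>0$ and $\ell/k$ (Theorem 4.1). Since $\rho$ is small in networks with long paths of weak edges, we give two further guarantees that depend on how long the cascade lasts. We then prove that an exponential loss in the depth is necessary even for uniform probabilities (Theorems 5.1 and 5.2).

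Section 2 reviews earlier work and Section 3 defines the model and the problem. Section 4 contains the hardness result, the weak submodularity theorem and the analysis of the greedy algorithm. Section 5 treats uniform probabilities, and Section 6 concludes.

## 2. RELATED WORK

Kempe et al. [9] introduced the live-edge analysis of influence maximization and combined it with the greedy bound of Nemhauser et al. [12]. Budak et al. [3] carried this approach over to influence limitation, and He et al. [8] studied a linear threshold version. Simpson, Srinivasan and Thomo [16] observed that the shortest path criterion in [3] overlooks paths that the bad campaign obstructs. They repaired the proof and gave a fast $(1-1/e-\epsilon)$-approximation, still under high effectiveness. Our *timely paths* adapt their unobstructed paths. Tong et al. [18] and Shi et al. [14] give sampling algorithms for campaigns that share their probabilities, the latter with a deadline. None of these independent cascade guarantees covers an edge with $p_L<p_C$.

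For variants that are not submodular, the usual tool is the sandwich method of Lu et al. [10], whose ratio depends on the gap between the objective and its submodular bounds on the given input. Tong, Wu and Du [17] apply it to many cascades with node-dependent priorities, and prove strong hardness for minimization in that model. Wang et al. [20] and Chen [4] apply it to node blocking. This is the extreme case $p_L=0$, where our guarantee is vacuous. The closest work is that of Simpson, Hashemi and Lakshmanan [15], in which the truth is slower than the misinformation. Their lower bound counts what seeds achieve individually, and their upper bound removes the handicap of the truth on the edges touched by the misinformation. We use both ideas. They note that the submodularity ratio can be zero in their model, and obtain a data-dependent guarantee. In contrast, we remove the handicap relative to an arbitrary current seed set, and we bound the cost of doing so in advance.

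The submodularity ratio $\gamma$ and the greedy guarantee $1-e^{-\gamma}$ are due to Das and Kempe [5]. Harshaw et al. [7] prove that this guarantee is optimal for functions given by a value oracle. That result leaves open whether an algorithm that sees the network can do better for EIL. Our reduction uses Feige's partition systems [6], which Barman et al. [2] extended to concave coverage. We add a timing gadget in which one seed clears the way for another. Section 5 uses series-parallel amplification in the manner of Moore and Shannon [11], together with the device from [9] of placing a large population behind a Set Cover instance.

## 3. DIFFUSION OF MISINFORMATION

A network is a directed graph $G=(N,E)$ with $n$ nodes and $m$ edges. Each edge $e$ has rational probabilities $p_C(e)$ and $p_L(e)$.

### 3.1 Diffusion Model

We use the *Multi-Campaign Independent Cascade Model* of [3]. A nonempty set $A_C$ is active in $C$ at step 0. Nodes active in $C$ are called *infected*. At the end of step $r$, the *delay*, every uninfected node of a seed set $S$ becomes active in $L$. A node activated at step $t$ tries once to activate each inactive out-neighbor at step $t+1$, and succeeds independently with the probability that the edge has for its campaign. If both campaigns succeed at a node in the same step, $L$ wins. An active node never changes its campaign.

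Draw independent uniform numbers $\theta_e\in[0,1)$ and put
$$E_C=\{e:\theta_e<p_C(e)\},\qquad E_L=\{e:\theta_e<p_L(e)\}.$$
We call $(E_C,E_L)$ a *realization*. Each edge is tried at most once, by the campaign of its tail. Reading the outcomes from the realization therefore gives the correct distribution for every $S$.

For an edge set $F$ and a node set $X$, let $F[X]$ be the set of heads of the edges of $F$ whose tails are in $X$. Let $C_t(S)$ and $L_t(S)$ be the disjoint sets of nodes active in the two campaigns by step $t$. The set $C_r$ does not depend on $S$, and $L_r(S)=S\setminus C_r$. For $t\ge r$,
$$L_{t+1}=L_t\cup\big(E_L[L_t]\setminus C_t\big),\qquad C_{t+1}=C_t\cup\big(E_C[C_t]\setminus L_{t+1}\big).\tag{1}$$
Nodes activated before step $t$ add nothing in (1), because the neighbors they can activate are already active.

### 3.2 Problem Definition

Let $I(S)=\bigcup_t C_t(S)$, and define
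$$\sigma(S)=\mathbb E|I(S)|,\qquad \pi(S)=\sigma(\emptyset)-\sigma(S).$$
Given a budget $k\ge1$, EIL asks for a set of at most $k$ nodes that maximizes $\pi$. Any node may be a seed. We write $\mathrm{OPT}$ for the maximum and $\Delta(x\mid S)=\pi(S\cup\{x\})-\pi(S)$.

**CLAIM 1.** *If $S\subseteq S'$, then in every realization $L_t(S)\subseteq L_t(S')$ and $C_t(S')\subseteq C_t(S)$ for all $t\ge r$.*

PROOF. This holds at $t=r$. In (1), $L_{t+1}$ is increasing in $L_t$ and decreasing in $C_t$, while $C_{t+1}$ is increasing in $C_t$ and decreasing in $L_{t+1}$. The claim follows by induction. □

Thus $\pi$ is monotone, and $\pi(S)$ is the expected size of the set $I(\emptyset)\setminus I(S)$ of *saved* nodes.

The *effectiveness* of an edge is $\rho(e)=\min\{1,p_L(e)/p_C(e)\}$, with $\rho(e)=1$ if $p_C(e)=0$. An edge is *weak* if $\rho(e)<1$. Define
$$\rho_h=\min_P\prod_{e\in P}\rho(e),$$
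where $P$ ranges over the simple directed paths with at most $h$ edges. The *effectiveness of the instance* is $\rho=\rho_\infty$. We also write $\alpha=\min_e\rho(e)$, so that $\rho_h\ge\alpha^h$. The algorithm does not need to know any of these numbers.

Our hardness results are stated as NP-hard gaps. Since $\pi$ can be estimated by simulation, each gap excludes a randomized polynomial time algorithm with a better ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 4. EVENTUAL INFLUENCE LIMITATION

We first find the limit on what an efficient algorithm can achieve for a given effectiveness. We then show that the greedy algorithm reaches this limit.

### 4.1 Hardness of Approximating EIL

**THEOREM 4.1.** *Fix rationals $\rho\in(0,1]$, $\beta>0$ and $0<\epsilon<e^{-\rho\beta}$. Given an instance of EIL with effectiveness $\rho$ and a number $\Phi\ge1$, it is NP-hard to distinguish between the following cases:*

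- *some set of $k$ seeds has $\pi\ge\Phi$;*
- *every set of at most $\beta k$ seeds has $\pi\le(1-e^{-\rho\beta}+\epsilon)\Phi$.*

*Here this means that an NP-hard problem reduces to EIL with its yes-instances mapped to the first case and its no-instances to the second. The instances have $r=0$, one adversary node, and an acyclic network in which every path has at most five edges, at most one of them weak.*

PROOF. We reduce from Label Cover. An instance is a biregular bipartite graph with sides $V$ and $U$, alphabets $\Sigma$ for $V$ and $\Gamma$ for $U$, and a map $\phi_e:\Sigma\to\Gamma$ for each edge $e=(v,u)$. A labeling satisfies $e$ if $\phi_e$ sends the label of $v$ to the label of $u$. For every $\eta>0$ there are constant alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than an $\eta$ fraction of the edges [1, 13] (see [6] for regularity).

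Choose an integer $Q\ge2$ with $(1-\rho/Q)^{\beta Q}\ge e^{-\rho\beta}-\epsilon/4$, and set
$$\lambda=\lceil 8(Q+1)\beta/\epsilon\rceil,\qquad \eta=\frac{\epsilon}{8(Q+1)^2\lambda^2}.$$
Let $k=|V|$, $K=\lceil4\beta k/\epsilon\rceil$ and $W=\lceil16(|\Gamma|+1)/\epsilon\rceil$.

*Construction.* There is an adversary $a$, and a *choice node* $(v,s)$ for each $v\in V$ and $s\in\Sigma$. These nodes have no incoming edges.

A *test* consists of a vertex $u\in U$, a sequence of incident edges $e_j=(v_j,u)$ for $j=0,\dots,Q$ with repetition allowed, and a map $\chi:\Gamma\to\{1,\dots,Q\}$. There are polynomially many tests. For each test we build $K$ disjoint copies of a *cell*. The cell has an output $o$, a private path of four edges from $a$ to $o$, and $W$ leaves that each receive an edge from $o$. For each $b\in\Gamma$ it also has nodes $X_b,Y_b,Y'_b,Z_b$ and these edges:

- $a\to X_b$;
- $(v_{\chi(b)},s)\to X_b$ for every $s$ with $\phi_{e_{\chi(b)}}(s)=b$;
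- $(v_0,s)\to Y_b$ for every $s$ with $\phi_{e_0}(s)=b$;
- $Y_b\to Y'_b\to Z_b$;
- $X_b\to Z_b$, with $p_C=1$ and $p_L=\rho$;
- $Z_b\to o$, with $p_C=0$ and $p_L=1$.

All probabilities not specified are 1. The network has effectiveness $\rho$ and the stated shape. Let $\Phi$ be the total number of leaves. With no seeds, every leaf is infected.

*Behavior of a cell.* For a seed set $S$, let $\Lambda(v)=\{s:(v,s)\in S\}$. For a test, let $B_j=\phi_{e_j}(\Lambda(v_j))$. No edge leaves a cell, so seeds inside one cell do not affect another. Consider a cell that contains no seed.

If $b\notin B_{\chi(b)}$, then $X_b$ is infected at step 1 and $Z_b$ at step 2, before anything can arrive through $Y'_b$. If $b\in B_{\chi(b)}$, then $X_b$ joins $L$ at step 1. In that case $Z_b$ joins $L$ at step 2 if $(X_b,Z_b)\in E_L$, and otherwise it joins $L$ at step 3 exactly when $b\in B_0$. Campaign $C$ reaches $o$ at step 4, and $L$ wins ties. Hence the leaves are saved if and only if
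$$\text{some } b \text{ satisfies } b\in B_{\chi(b)} \text{ and } \big(b\in B_0\ \text{ or }\ (X_b,Z_b)\in E_L\big).\tag{2}$$

*Satisfiable instances.* Seed the $k$ choice nodes of a satisfying labeling. In every test all the $B_j$ equal $\{b\}$, where $b$ is the label of $u$. So (2) always holds, and $\pi\ge\Phi$.

*Instances of value at most $\eta$.* Let $|S|\le\beta k$ and choose a test uniformly at random. By biregularity each $e_j$ is a uniform edge and each $v_j$ is uniform in $V$. Thus $\mathbb E|\Lambda(v_j)|\le\beta$, and the probability that some $|\Lambda(v_j)|$ exceeds $\lambda$ is at most $(Q+1)\beta/\lambda\le\epsilon/8$.

For $i\ne j$, let $\mu$ be the probability that $|\Lambda(v_i)|,|\Lambda(v_j)|\le\lambda$ and $B_i\cap B_j\ne\emptyset$. Consider the following random labeling. Each $v$ takes a uniform element of $\Lambda(v)$. Each $u$ picks a uniform incident edge $e'=(v',u)$ and a fresh uniform $s'\in\Lambda(v')$, and takes $\phi_{e'}(s')$. An arbitrary label is used when a list is empty. A uniform edge and the edge picked by its endpoint in $U$ are distributed as $(e_i,e_j)$. The labeling therefore satisfies an expected fraction of at least $\mu/\lambda^2$, and so $\mu\le\lambda^2\eta$. By a union bound, $B_0,\dots,B_Q$ are pairwise disjoint with probability at least $1-\epsilon/4$.

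Fix $u,e_0,\dots,e_Q$ for which these sets are disjoint. A label $b\in B_j$ with $j\ge1$ is a witness for (2) exactly when $\chi(b)=j$ and $(X_b,Z_b)\in E_L$. This has probability $\rho/Q$, independently for different $b$. No other label is a witness. So (2) has conditional probability $1-(1-\rho/Q)^y$, where $y=\sum_{j\ge1}|B_j|$. This expression is nonnegative, increasing and concave in $y$, and $\mathbb Ey\le\beta Q$ over all tests. By Jensen's inequality, (2) holds in a random cell with probability at most
$$1-(1-\rho/Q)^{\beta Q}+\epsilon/4\le1-e^{-\rho\beta}+\epsilon/2.$$

The cells that contain a seed have at most $\beta kW\le\epsilon\Phi/4$ leaves in total. Each cell has $4|\Gamma|+4\le\epsilon W/4$ nodes that are not leaves. No node outside the cells is ever saved. Adding these contributions gives $\pi(S)\le(1-e^{-\rho\beta}+\epsilon)\Phi$. □

### 4.2 Weak Submodularity of EIL

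A monotone function has *submodularity ratio at least $\gamma$* if the sum of the individual gains of any group of elements is at least $\gamma$ times their joint gain [5].

To see what is needed for EIL, take the edges $a\to x\to w$ and $a\to y\to w$, with adversary $a$, $r=0$, $p_C=1$ and $p_L=\alpha<1$. Seeding both $x$ and $y$ always saves $w$. When neither edge into $w$ belongs to $E_L$, neither seed saves $w$ alone. So we cannot argue separately for each realization, as is done in [3, 9]. On average, however, $x$ alone saves $w$ with probability $\alpha$.

To use this observation when a set $S$ has already been seeded, we need edges whose behavior under $L$ is not revealed by the run from $S$. The edges leaving infected nodes have this property. Fix sets $S,T\subseteq N$ and a realization, and let
$$H=\{(u,v)\in E_C: u\in I(S)\},\qquad E^+=E_L\cup H.$$
Call a simple path $v_0,\dots,v_j$ in $E^+$ *timely* if $v_0\in T\setminus C_r$ and $v_{i+1}\notin C_{r+i}(S)$ for $0\le i<j$. We allow $j=0$. For $w\in I(S)$, let $h_S(w)$ be the least $h\ge0$ with $w\in C_{r+h}(S)$. By definition, a timely path that ends at $w$ has at most $h_S(w)$ edges.

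**CLAIM 2.** *Every $w\in I(S)\setminus I(S\cup T)$ is the end of a timely path. If a timely path from $x$ to a node $w$ lies in $E_L$, then $w\notin I(S\cup\{x\})$.*

PROOF. *1. Existence of the path.* Write $C_t,L_t$ for the run from $S$, and $C'_t,L'_t$ for the run from $S\cup T$. Define
$$R_r=T\setminus C_r,\qquad R_{t+1}=R_t\cup\big(E^+[R_t]\setminus C_t\big).$$
We show by induction that
$$L'_t\subseteq L_t\cup R_t\qquad\text{and}\qquad C_t\subseteq C'_t\cup R_t.\tag{3}$$
Both inclusions hold at $t=r$. Assume that they hold at $t$.

Let $v\in L'_{t+1}\setminus L'_t$. Then $v\notin C'_t$, and $(u,v)\in E_L$ for some $u\in L'_t$. If $v\in C_t$, the second inclusion gives $v\in R_t$. If $v\notin C_t$, apply the first inclusion to $u$. Either $u\in L_t$ and so $v\in L_{t+1}$, or $u\in R_t$ and so $v\in R_{t+1}$. This proves the first inclusion at $t+1$.

Let $v\in C_{t+1}\setminus C_t$. Then $v\notin L_{t+1}$, and $(u,v)\in E_C$ for some $u\in C_t$. This edge is in $H$, so if $u\in R_t$ then $v\in R_{t+1}$. Otherwise $u\in C'_t$, and hence $v\in C'_{t+1}\cup L'_{t+1}$. If $v\in L'_{t+1}$, the first inclusion at $t+1$ gives $v\in R_{t+1}$. This proves (3).

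By (3), every $w\in I(S)\setminus I(S\cup T)$ lies in some $R_t$. A node that first enters $R$ at step $t+1>r$ lies outside $C_t$ and has an $E^+$-predecessor in $R_t$. That predecessor first entered at step $t$: since the sets $C_t$ increase, an earlier predecessor would have brought the node in earlier. Following predecessors back from $w$ gives a timely path.

*2. A timely path in $E_L$ protects its end.* We have $v_0=x\in L_r(S\cup\{x\})$. By Claim 1, $v_{i+1}\notin C_{r+i}(S\cup\{x\})$. Induction with (1) gives $v_i\in L_{r+i}(S\cup\{x\})$ for every $i$. □

Let
$$J(S,T)=\bigcup_{x\in T}\big(I(S)\setminus I(S\cup\{x\})\big)$$
be the set of nodes that some single element of $T$ rescues when it is added to $S$.

**THEOREM 4.2.** *For every instance of EIL and all $S,T\subseteq N$,*
$$\sum_{x\in T}\Delta(x\mid S)\ \ge\ \mathbb E|J(S,T)|\ \ge\ \mathbb E\sum_{w\in I(S)\setminus I(S\cup T)}\rho_{h_S(w)}\ \ge\ \rho\,\big(\pi(S\cup T)-\pi(S)\big).\tag{4}$$
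*In particular, $\pi$ has submodularity ratio at least $\rho$.*

PROOF. The first and last inequalities follow from Claim 1, a union bound and $\rho_h\ge\rho$. For the middle one, we condition on the triple
$$\mathcal O=(E_C,\ I(S),\ E_L\setminus H).$$

Fix a value $(F,I,F')$ of positive probability. It determines the set $H$. Take a realization with this value and change the membership in $E_L$ of any edges of $H$. The run from $S$ stays the same, by induction on (1), because no $L_t(S)$ contains the tail of an edge of $H$. Hence, with $H$ regarded as a fixed set,
$$\{\mathcal O=(F,I,F')\}=\{E_C=F,\ E_L\setminus H=F'\},$$
and the run from $S$ is constant on this event.

The event on the right puts a separate condition on each $\theta_e$. For $e\in H$ the only condition is $\theta_e<p_C(e)$. So, given $\mathcal O$, the edges $e\in H$ belong to $E_L$ independently, each with probability $\rho(e)$. Moreover, $\mathcal O$ determines $E^+=F'\cup H$, the sets $C_t(S)$, the numbers $h_S(w)$, and therefore the family of timely paths.

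Let $w\in I$. If no timely path ends at $w$, then by Claim 2 the conditional probability of $w\notin I(S\cup T)$ is zero. Otherwise fix one such path $P$. Its edges outside $H$ are in $E_L$, so it lies in $E_L$ with conditional probability
$$\prod_{e\in P\cap H}\rho(e)\ge\rho_{h_S(w)}.$$
When it does, Claim 2 gives $w\in J(S,T)$. In both cases,
$$\Pr[w\in J(S,T)\mid\mathcal O]\ \ge\ \rho_{h_S(w)}\Pr[w\notin I(S\cup T)\mid\mathcal O].$$
Sum over $w\in I$ and take expectations. □

The function $T\mapsto\mathbb E|J(\emptyset,T)|$ is an average of coverage functions, and by Claim 1 and (4) it lies between $\rho\,\pi(T)$ and $\pi(T)$. For $\rho=1$ this shows that $\pi$ is submodular, which recovers both submodularity results of [3]. For $0<\rho<1$, the sandwich method applied to these bounds gives only $\rho(1-1/e)<1-e^{-\rho}$, and its guarantee stays below $\rho$ however many seeds are added. The stronger guarantee below uses (4) at every $S$.

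### 4.3 A Greedy Solution for EIL

We use the greedy algorithm of [3] and run it for $\ell$ rounds. It starts with $S_0=\emptyset$. Given $S_i$, it estimates $\Delta(x\mid S_i)$ for every $x\in N$ from fresh realizations, and adds a node with the largest estimate to form $S_{i+1}$.

Two more quantities describe how long the cascade lasts. Let $\tau_D$ be the maximum, over $i<\ell$, of the expected number of nodes infected after step $r+D$ when $S_i$ is seeded. This can be estimated during the run. Next, fix an optimal set $T$ and, if $\mathrm{OPT}>0$, let
$$\bar h=\frac1{\mathrm{OPT}}\ \mathbb E\sum_{w\in I(\emptyset)\setminus I(T)}h_\emptyset(w).$$
This is the average time after step $r$ at which the unopposed campaign would reach the users whom $T$ saves.

**THEOREM 4.3.** *Let $\epsilon,\delta\in(0,1)$. On every instance of EIL, the greedy algorithm can be run in time polynomial in the input size, $\ell$, $1/\epsilon$ and $\log(1/\delta)$ so that, with probability at least $1-\delta$, all of the following hold:*

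1. $\pi(S_\ell)\ge(1-e^{-\rho\ell/k})\,\mathrm{OPT}-\epsilon$;
2. $\pi(S_\ell)\ge(1-e^{-\rho_D\ell/k})(\mathrm{OPT}-\tau_D)-\epsilon$ *for every integer $D\ge0$;*
3. $\pi(S_\ell)\ge(1-e^{-\ell/k})\,\alpha^{\bar h}\,\mathrm{OPT}-\epsilon$, *provided that $\alpha>0$ and $\mathrm{OPT}>0$.*

*If $r=0$, the error $\epsilon$ can be replaced by $\epsilon\cdot\mathrm{OPT}$.*

PROOF. Use $\lceil2n^2\ell^2\epsilon^{-2}\ln(2n\ell/\delta)\rceil$ realizations for each estimate. A sampled gain lies in $[0,n]$. By Hoeffding's inequality, all $n\ell$ estimates have error at most $\epsilon/(2\ell)$ with probability at least $1-\delta$. Every chosen node then has gain within $\epsilon/\ell$ of the best.

We follow the argument of [5, 12]. Suppose that for some $\gamma\in[0,1]$ and $\Psi\ge0$,
$$\sum_{x\in T}\Delta(x\mid S_i)\ge\gamma\,(\Psi-\pi(S_i))\quad\text{for all } i<\ell.\tag{5}$$
Since $|T|\le k$ and gains are nonnegative,
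$$\Psi-\pi(S_{i+1})\le(1-\gamma/k)(\Psi-\pi(S_i))+\epsilon/\ell.$$
Iterating gives $\pi(S_\ell)\ge(1-e^{-\gamma\ell/k})\Psi-\epsilon$. It remains to verify (5) in each case.

For part 1, (4) and $\pi(S_i\cup T)\ge\mathrm{OPT}$ give (5) with $\gamma=\rho$ and $\Psi=\mathrm{OPT}$.

For part 2, drop the terms with $h_{S_i}(w)>D$ from the sum in (4). Their expected number is at most $\tau_D$, and every other term is at least $\rho_D$. This gives $\gamma=\rho_D$ and $\Psi=\mathrm{OPT}-\tau_D$. If this $\Psi$ is negative, part 2 is trivial.

For part 3, Claim 1 gives $J(\emptyset,T)\cap I(S_i)\subseteq J(S_i,T)$. Since $J(\emptyset,T)\subseteq I(\emptyset)$,
$$\mathbb E|J(S_i,T)|\ge\mathbb E|J(\emptyset,T)|-\pi(S_i).$$
By (4) at $S=\emptyset$ and the convexity of $h\mapsto\alpha^h$, we have $\mathbb E|J(\emptyset,T)|\ge\alpha^{\bar h}\,\mathrm{OPT}$. So (5) holds with $\gamma=1$ and $\Psi=\alpha^{\bar h}\,\mathrm{OPT}$.

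Finally let $r=0$, and let $\mathcal E$ be the event that some edge from $A_C$ to $N\setminus A_C$ is in $E_C$. Outside $\mathcal E$ all gains are zero, so we may assume $\Pr[\mathcal E]>0$. Seeding the head of such an edge $e$ saves that head with probability at least $p_C(e)$. Hence $\Pr[\mathcal E]\le m\cdot\mathrm{OPT}$. To sample conditionally on $\mathcal E$, order these edges, draw the first one that lies in $E_C$ from its explicit conditional distribution, and draw the realization given that choice. Running the algorithm on such samples with $\epsilon/m$ in place of $\epsilon$ makes the total error at most $\Pr[\mathcal E]\,\epsilon/m\le\epsilon\cdot\mathrm{OPT}$. □

Part 1 with $\ell=\beta k$ matches Theorem 4.1. It also gives a guarantee for the number of misinformed users, which is the quantity that [3] set out to minimize.

**COROLLARY 4.4.** *If $\rho>0$ and $\ell=\lceil(k/\rho)\ln(n/\epsilon)\rceil$, then with probability at least $1-\delta$,*
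$$\sigma(S_\ell)\le\min_{|S|\le k}\sigma(S)+2\epsilon.$$

PROOF. The difference between $\sigma(S_\ell)$ and the minimum is $\mathrm{OPT}-\pi(S_\ell)$. By part 1 this is at most $ne^{-\rho\ell/k}+\epsilon\le2\epsilon$. □

## 5. EIL WITH UNIFORM PROBABILITIES

The reduction of Section 4.1 uses several kinds of edges, so one might hope for much better guarantees when all edges are alike. Fix rationals $p,q\in(0,1]$ and let $p_C=p$ and $p_L=q$ on every edge. We take $r=0$ and a single adversary $a$. If $q\ge p$, then $\rho=1$ and the greedy ratio is $1-1/e-\epsilon$. For the rest of this section let $q<p$, so that $\alpha=q/p$ and $E_L\subseteq E_C$.

An *$(M,h)$-bundle* from one node to another consists of $M$ paths of $h$ edges each, with new and disjoint interiors. It is *$C$-open* if one of its paths lies in $E_C$, and *$L$-open* if one lies in $E_L$. Thus
$$\Pr[\text{not } C\text{-open}]\le e^{-Mp^h},\qquad \Pr[L\text{-open}]\le Mq^h.\tag{6}$$
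A *link with error $\delta$* is a $(\lceil q^{-2}\ln(1/\delta)\rceil,2)$-bundle. With probability at least $1-\delta$ it is $L$-open, and hence also $C$-open.

### 5.1 Networks of Bounded Depth

An acyclic network has *depth* at most $D$ if its paths have at most $D$ edges. On such networks Theorem 4.3 gives a ratio arbitrarily close to $1-\exp(-\alpha^D)$, which exceeds $\alpha^D/2$. The next theorem shows that this is optimal up to a factor $O(D)$.

**THEOREM 5.1.** *For fixed $0<q<p\le1$ there is a constant $c$ such that, for every sufficiently large constant $D$, it is NP-hard to distinguish $\mathrm{OPT}\ge\Phi$ from $\mathrm{OPT}\le cD\alpha^D\Phi$ on acyclic networks of depth $D$, where $\Phi\ge1$ is given.*

PROOF. By [6], it is NP-hard to distinguish set systems in which $k$ sets cover the universe from those in which any $k$ sets cover at most two thirds of it. Let $h=D-3$, and let $g$ be the least integer with $(11/12)^g\le\alpha^h$. Then $g=O(D)$, and $g\ge5$ for large $D$. All links have error $1/(4g)$.

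Create $a$ and one node for each set. For every $g$-tuple $(u_1,\dots,u_g)$ of elements, create $K$ cells. A cell has nodes $X_1,\dots,X_g$, an output $o$, and $W$ leaves that each receive an edge from $o$. Node $X_i$ receives a link from $a$ and a link from each set containing $u_i$. It sends a $(\lceil p^{-h}\rceil,h)$-bundle to $o$. The interiors of all these links and bundles belong to the cell, and the depth is $2+h+1=D$. By (6), a bundle into $o$ is $C$-open with probability at least $1/2$ and $L$-open with probability at most $2\alpha^h$.

Let $\Phi$ be $p/2$ times the number of leaves. Choose $W$ so that the cells have at most $\alpha^h\Phi$ non-leaf nodes in total, and choose $K$ so that $kW\le\alpha^h\Phi$. Polynomial values suffice.

Call an index $i$ of a cell *ready* if the link from $a$ to $X_i$ and the bundle from $X_i$ to $o$ are both $C$-open. Indices are ready independently, each with probability at least $1/4$. With no seeds, $o$ is therefore infected with probability at least $1-(3/4)^g\ge3/4$.

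If $k$ sets cover the universe, seed them. In any cell, with probability at least $3/4$ every $X_i$ joins $L$ at step 2, and then $o$ is not infected. So $o$ is saved with probability at least $1/2$, and each leaf with probability at least $p/2$. Thus $\mathrm{OPT}\ge\Phi$.

In the other case, take any $k$ seeds. Disregard for now the seeds inside cells, which affect only their own cells. In a uniformly random cell, the events "$i$ is ready and no seeded set contains $u_i$" are independent, and each has probability at least $1/12$. If one of them occurs and no bundle into $o$ is $L$-open, then $o$ is infected. So $o$ escapes infection with probability at most $(2g+1)\alpha^h$. A leaf is saved only if $o$ escapes and, independently, the edge to the leaf is in $E_C$. Adding the non-leaf nodes and the leaves of cells that contain a seed, we obtain
$$\pi\le2(2g+1)\alpha^h\Phi+2\alpha^h\Phi=O(D\alpha^D)\,\Phi.\qquad\square$$

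### 5.2 Networks of Arbitrary Depth

Without a bound on the depth, the constant ratio available for $q\ge p$ disappears as soon as $q<p$.

**THEOREM 5.2.** *For fixed $0<q<p\le1$ and $\epsilon\in(0,1)$, it is NP-hard to distinguish $\mathrm{OPT}\ge\Phi$ from $\mathrm{OPT}\le n^{-1+\epsilon}\Phi$ on acyclic networks, where $\Phi\ge1$ is given.*

PROOF. Take a Set Cover instance in which every element belongs to some set. Let $z$ be a sufficiently large upper bound on $k$ and on the numbers of sets and elements. All links have error $e^{-z}$.

Let $h$ be the least integer, at least 2, with $(z+1)\alpha^h\le1/2$. A *filter* consists of $z$ bundles in series, each a $(\lceil zp^{-h}\rceil,h)$-bundle. It is open for a campaign if all its bundles are. By (6), it is $C$-open with probability at least $1-ze^{-z}$ and $L$-open with probability at most $2^{-z}$. Since $h=O(\log z)$, its size is polynomial in $z$.

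Create $a$ and one node for each set. Layer 0 has a node $X_u$ for each element $u$, with links from $a$ and from the sets containing $u$. Let $\Phi=z^d$ for an integer constant $d$ chosen below. Layers $1,\dots,\Phi$ have $k+1$ nodes each, and there is a filter from every node of a layer to every node of the next layer.

The *region* of a layer node consists of that node and the interiors of the links or filters that enter it. Regions are disjoint and have size at most $s=z^{O(1)}$, with an exponent independent of $d$. Hence $n\le(\Phi+2)(z+1)s$.

Call a realization *typical* if all links are open for both campaigns, all filters are $C$-open, and no filter is $L$-open. For large $z$ this has probability at least $1-1/n$. In a typical realization with no seeds, all layer nodes are infected.

If $k$ sets cover the universe, seed them. In a typical realization all of layer 0 joins $L$, and all later layer nodes are saved. Thus $\mathrm{OPT}\ge(1-1/n)(k+1)\Phi\ge\Phi$.

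Otherwise take any $k$ seeds and a typical realization. Some element $u$ has no seeded set and no seed in the region of $X_u$. If there were no such element, replacing each seed in such a region by a set containing its element would give a cover of size at most $k$. The node $X_u$ is infected.

Suppose that layer $i-1$ has an infected node. Then every node of layer $i$ with a seed-free region is infected, because $L$ cannot cross any filter into it, while $C$ crosses the filter from the infected node. At least one of the $k+1$ regions of layer $i$ is seed-free. By induction, every node of layers $1,\dots,\Phi$ with a seed-free region is infected.

Now let $i\ge2$, and suppose that all regions of layers $i-1$ and $i$ are seed-free. Then layer $i-1$ is entirely infected, with or without the seeds, and $L$ never enters the regions of layer $i$. No node in those regions is saved. This accounts for all but at most $2k+2$ layers. Atypical realizations contribute at most 1 to $\pi$, so
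$$\mathrm{OPT}\le(2k+2)(z+1)s+1.$$
Thus $\mathrm{OPT}\le z^{c}$ and $n\le z^{d+c}$ for a constant $c$ independent of $d$. Taking $d\ge2c/\epsilon$ gives $n^{1-\epsilon}\,\mathrm{OPT}\le z^d=\Phi$. □

## 6. CONCLUSION

We extended the greedy guarantee for eventual influence limitation to arbitrary campaign probabilities. For an instance of effectiveness $\rho$, the greedy algorithm with $\beta k$ seeds achieves a $1-e^{-\rho\beta}$ fraction of the optimum up to sampling error. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm has a better constant ratio for fixed $\rho$ and $\beta$. For uniform positive probabilities, under the same assumption, a constant ratio on all networks is possible exactly when the limiting campaign is at least as likely to succeed as the misinformation.

Two questions remain. For uniform probabilities and depth $D$, our bounds differ by a factor $O(D)$. Also, our implementation uses plain simulation and has not been evaluated experimentally. It would be useful to obtain the same guarantee at the speed of the reverse sampling methods of [16, 18].
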